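# An Elementary Proof of Causal Effect Transportability across Networks under Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Transport formulas are usually justified by the do-calculus, which rests in turn on the soundness theorem for d-separation. Du et al. (2026) give such formulas for the direct, spillover, and total effects of a treatment carried from one network to another. We prove their transportability theorem with neither tool. For their selection diagram, the proof is one application of Fubini's theorem, read once in each domain. A short path argument extends it to larger diagrams that satisfy their graphical condition, including diagrams with hidden variables. The reason is that a selector points into every adjustment variable, so the condition forces the outcome noise to be independent of the adjustment set. The proof allows arbitrary covariate distributions and uses no independence between nodes.

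## 1 Introduction

An experiment on one social network is often used to guide a policy on another. The two networks differ in who their members are and in how those members are connected, and both differences matter when a person responds to the treatment of their neighbours.

Consider an information campaign tested in one group of villages and planned for a second group, whose households are older and have fewer contacts. One would measure the response of each kind of household in the first group and average over the households of the second. The main theorem of Du et al. (2026, Theorem 1) gives a graphical condition under which this is correct.

The shortest derivation of such a formula that we know is that of Pearl and Bareinboim (2011, 2014). It takes a few lines, but it invokes two rules of the do-calculus. A complete proof along that route must therefore show that d-separation implies conditional independence, which is much harder than the rest of the derivation.

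In this paper, we show that the network theorem does not need that step. Its hypotheses imply that both domains compute the outcome by the same function from the treatments, the covariates, and an independent noise with a common law. Integrating out the noise proves the theorem.

We make three contributions.

- We prove the theorem for the diagram of Du et al. directly from the structural equations.
- We show, by exhibiting one path, that their graphical condition reduces any larger network selection diagram to the same computation.
- We use only a qualitative form of overlap, which their quantitative assumption implies.

## 2 Related Work

Three lines of work bear on the proof.

**Transportability and the do-calculus.** Selection diagrams are due to Pearl and Bareinboim (2011). Their result on pre-treatment covariates (2014, Theorem 2 and Corollary 1) is the closest earlier work. For a treatment $a$, covariates $w$, and target selector value $s^*$, the derivation is

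$$
\begin{aligned}
P^*(y\mid \mathrm{do}(a))
&=\sum_w P(y\mid \mathrm{do}(a),w,s^*)\,P(w\mid \mathrm{do}(a),s^*)\\
&=\sum_w P(y\mid \mathrm{do}(a),w)\,P^*(w).
\end{aligned}
$$

The second equality uses Rules 1 and 3 of Pearl (1995), and hence the soundness of d-separation (Verma and Pearl 1988; Lauritzen et al. 1990). Du et al. defer their own proof to an appendix that is absent from the text available to us, so we take this derivation as the benchmark.

**Trial generalization.** The potential-outcome literature reaches the same formula by iterated expectation (Dahabreh et al. 2020). There the equality of conditional means across domains is assumed, or is read from a graph by d-separation (Dahabreh et al. 2019). We derive that equality from the structural equations.

**Structural equations and invariance.** Integrating out an independent noise is a standard step. It underlies the g-formula (Robins 1986), adjustment for direct causes (Pearl 2009), invariant prediction (Peters, Bühlmann, and Meinshausen 2016), and structural models for networks (van der Laan 2014; Ogburn et al. 2024). Our path argument adapts the intervention nodes of Pearl (1993, 1995), where a parentless vertex pointing into a variable exposes the back-door paths from that variable. What we add is the observation that the network selectors already play this role for the whole adjustment set, so that the standard integration step suffices for the theorem.

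## 3 Transportability Framework

This section fixes the model and states the theorem.

### 3.1 Setup and Notation

There is a source domain $\Pi$, where a randomized experiment is run, and a target domain $\Pi^*$, which is only observed. Each has its own network. We write $P,\mathbb E$ for the source and $P^*,\mathbb E^*$ for the target, and we drop the node index.

A node has covariates $Z$, structural features $F$, and a neighbour covariate average $\bar Z$. These pre-treatment variables form its *context* $W=(Z,F,\bar Z)$, whose laws in the two domains are $P_W$ and $P_W^*$. The node also has a binary treatment $T$, a neighbour treatment level $E$ in a finite set, and a real outcome $Y$. Put $A=(T,E)$.

*Stratified interference* means that the neighbours' treatments affect $Y$ only through $E$. The outcome $Y(a)$ under $\mathrm{do}(A=a)$ is then well defined for $a=(t,e)$. For each pair $a$ of interest we take $Y(a)$ to be integrable in both domains, so that the expectations below exist.

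Randomization in the source means that $A$ is independent of $Y(a)$ given $W$ under $P$. Write $\pi_A(a\mid w)=P(A=a\mid W=w)$.

**Assumption 1 (Overlap).** Every $P_W$-null set is $P_W^*$-null. For each pair $a$ of interest, $\pi_A(a\mid w)>0$ for $P_W^*$-almost every $w$.

Appendix A checks that the overlap assumption of Du et al. implies this one.

### 3.2 Effect Definitions and Problem Formulation

**Definition 1 (Direct, Spillover, and Total Effects).** For own treatments $t,t'$ and neighbour levels $e,e'$, the target effects are

$$
\begin{aligned}
\mathbb E^*[\tau^{\mathrm{dir}}]&=\mathbb E^*[Y(t',e)]-\mathbb E^*[Y(t,e)],\\
\mathbb E^*[\tau^{\mathrm{spill}}]&=\mathbb E^*[Y(t,e')]-\mathbb E^*[Y(t,e)],\\
\mathbb E^*[\tau^{\mathrm{total}}]&=\mathbb E^*[Y(t',e')]-\mathbb E^*[Y(t,e)].
\end{aligned}
$$

**Problem formulation.** An effect is *transportable* if it is a functional of interventional quantities estimable in $\Pi$ and observational quantities of $\Pi^*$. The quantities we use are $P_W^*$ and the source function

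$$
\mu(a,w)=\mathbb E[Y(a)\mid W=w].
$$

### 3.3 Network Selection Diagrams

We use the structural semantics of Pearl and Bareinboim.

**Definition 2 (Selection Diagram).** A selection diagram is a finite directed acyclic graph with some parentless vertices marked as *selectors*. In each domain, every other vertex $v$ is a measurable function $f_v$ of its non-selector parents and a noise $U_v$, and the noises are mutually independent. If $v$ has no selector parent, then $f_v$ and the law of $U_v$ are the same in both domains. The intervention $\mathrm{do}(a)$ replaces the equations of $T$ and $E$ by constants.

Hidden common causes are drawn as vertices. The diagram in Figure 1 of Du et al., which we call $\mathcal D_1$, has selectors $S_Z,S_G$ and the following arrows:

$$
S_Z\to Z,T;\qquad S_G\to F,\bar Z,E;\qquad Z,F,\bar Z\to T,E,Y;\qquad T,E\to Y.
$$

Their theorem is stated for $\mathcal D_1$, but they also discuss hidden confounders that violate its graphical condition. To cover both readings, we allow a larger class.

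**Definition 3 (Network Selection Diagram).** A network selection diagram is a selection diagram with selectors $S_Z,S_G$, containing the vertices $Z,F,\bar Z,T,E,Y$, such that

1. the arrows $S_Z\to Z$, $S_G\to F$, and $S_G\to\bar Z$ are present, and
2. no context vertex is a descendant of $T$ or $E$.

Further vertices and arrows are allowed. They may represent hidden variables or the variables of other nodes.

A *collider* on a path is a vertex at which two arrowheads of the path meet. A path is *open given $W$* if every collider is a context vertex or an ancestor of one, and no non-collider is a context vertex. Two sets are *d-separated by $W$* if no open path joins them. We write $\mathcal D_{\overline{T,E}}$ for $\mathcal D$ with the arrows into $T$ and $E$ deleted.

### 3.4 Transportability of Network Causal Effects

**Theorem 1 (Transportability; Du et al. 2026).** *Let $\mathcal D$ be $\mathcal D_1$ or any other network selection diagram. Assume stratified interference and overlap, and suppose that*

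$$
W\ \text{d-separates}\ Y\ \text{from}\ \{S_Z,S_G\}\ \text{in}\ \mathcal D_{\overline{T,E}}. \tag{1}
$$

*Then the three effects are transportable, and*

$$
\begin{aligned}
\mathbb E^*[\tau^{\mathrm{dir}}]&=\int[\mu(t',e,w)-\mu(t,e,w)]\,dP_W^*(w),\\
\mathbb E^*[\tau^{\mathrm{spill}}]&=\int[\mu(t,e',w)-\mu(t,e,w)]\,dP_W^*(w),\\
\mathbb E^*[\tau^{\mathrm{total}}]&=\int[\mu(t',e',w)-\mu(t,e,w)]\,dP_W^*(w).
\end{aligned}
$$

## 4 Method

This section proves Theorem 1. Section 4.1 is a complete proof for $\mathcal D_1$, and Section 4.2 supplies the one extra step needed for larger diagrams.

### 4.1 Integrating Out the Noise

In $\mathcal D_1$, the parents of $Y$ are $A$ and $W$, none of which is a selector, and $W$ is computed from noises other than $U_Y$. Taking $g=f_Y$ and $U=U_Y$, we have in each domain

$$
Y(a)=g(a,W,U),\qquad U\sim\nu,\qquad U\text{ independent of }W, \tag{2}
$$

with the same $g$ and $\nu$ in both.

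Put $m(a,w)=\int g(a,w,u)\,d\nu(u)$, and set $m=0$ where the integrand is not integrable. For every measurable set $B$ of contexts, Fubini's theorem gives

$$
\mathbb E\big[Y(a)\,\mathbf 1\{W\in B\}\big]=\int_B m(a,w)\,dP_W(w), \tag{3}
$$

and the same identity with $\mathbb E^*$ and $P_W^*$.

In the source, (3) says that $\mu(a,\cdot)=m(a,\cdot)$ holds $P_W$-almost everywhere. By overlap it also holds $P_W^*$-almost everywhere. In the target, taking $B$ to be the whole space now gives

$$
\mathbb E^*[Y(a)]=\int\mu(a,w)\,dP_W^*(w).
$$

Subtracting two instances yields each of the three formulas.

Finally, $\mu$ is estimable from the experiment. Since $Y=Y(a)$ on $\{A=a\}$, randomization gives

$$
\mathbb E[Y\,\mathbf 1\{A=a\}\mid W]=\mu(a,W)\,\pi_A(a\mid W).
$$

By overlap, this determines $\mu(a,\cdot)$ at $P_W^*$-almost every context. ∎

### 4.2 Diagrams with Additional Variables

The argument above used the diagram only to obtain (2). The following lemma therefore completes the proof of Theorem 1.

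**Lemma 1 (Independent Outcome Noise).** *In any network selection diagram, condition (1) implies (2).*

*Proof.* Let $K$ consist of the context vertices and their ancestors. By Definition 3, $K$ contains both selectors and contains neither $T$ nor $E$. Let $H$ consist of the vertices with a directed path to $Y$ that contains none of $Z,F,\bar Z,T,E$. In particular, $Y\in H$.

We claim that $H$ and $K$ are disjoint. Otherwise some such path to $Y$ meets $K$. Let $v$ be its last vertex in $K$.

If $v$ is a selector, then $v\to\cdots\to Y$ is open given $W$ in $\mathcal D_{\overline{T,E}}$, contrary to (1). If not, follow a directed path from $v$ to the context, stopping at the first context vertex $c$. Let $S$ be a selector parent of $c$, and consider

$$
S\to c\leftarrow\cdots\leftarrow v\to\cdots\to Y.
$$

No vertex repeats: those to the left of $v$ lie in $K$, those to the right do not, and the parentless vertex $S\ne v$ cannot lie on the directed path from $v$ to $c$. The path avoids $T$ and $E$, so it is present in $\mathcal D_{\overline{T,E}}$. Its only collider is $c$, which is also its only context vertex. It is therefore open, again contrary to (1). This proves the claim.

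Every parent of a vertex of $H$ lies in $H$ or is one of $Z,F,\bar Z,T,E$. The selectors lie in $K$, so none of these parents is a selector. Hence the equations and noise laws of $H$ are the same in both domains. Substituting these equations into one another gives $Y(a)=g(a,W,U)$ with $U=(U_h)_{h\in H}$, where $g$ and the law of $U$ are shared.

The context $W$ is a function of the noises of $K$ and is unchanged by the intervention. Since $H\cap K=\varnothing$, it is independent of $U$. ∎

### 4.3 Scope of the Argument

**Dependence between nodes.** The proof never uses the joint law of two nodes. Suppose the model is imposed node by node with a common outcome mechanism, as the node-free function $\mu$ of Du et al. requires. Then (2) holds for each node with the same $g$ and $\nu$, and so it holds for a uniformly drawn node. The formulas thus give the average effects over the target network.

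**What is saved.** The do-calculus derivation rests on a theorem that turns d-separation into conditional independence. Here the only probabilistic input is that disjoint families of noises are independent, followed by Fubini's theorem. For $\mathcal D_1$ no path is examined at all, and for larger diagrams only the definition of an open path is used.

**What makes the saving possible.** Lemma 1 needs a selector arrow into every context vertex, which the network setting provides. If one deletes $S_G\to F$ from $\mathcal D_1$ and adds a hidden common cause $L$ of $F$ and $Y$, then (1) still holds but $L\in H\cap K$. Such diagrams are outside the theorem of Du et al. The general result of Pearl and Bareinboim covers them, and we do not claim a new proof of that result.

## 5 Conclusion

We proved the network transportability theorem by showing that its hypotheses give both domains one outcome equation with independent noise, and then integrating that noise out. The argument yields the direct, spillover, and total formulas together, with or without hidden variables. It concerns identification only. The separate results of Du et al. on the consistency and asymptotic normality of their estimator depend on sampling conditions and are not treated here.

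## Appendix A: The Overlap Condition

Du et al. assume a constant $\delta>0$ with two properties, each holding for $P_W^*$-almost every $w$.

The first is that a unit with context $w$ comes from the source with probability $\pi_S(w)\ge\delta$. Let $\lambda\in(0,1)$ be the source share of the pooled population, and put $Q=\lambda P_W+(1-\lambda)P_W^*$. For every measurable $N$,

$$
\lambda P_W(N)=\int_N\pi_S\,dQ\ \ge\ (1-\lambda)\,\delta\,P_W^*(N).
$$

Every $P_W$-null set is therefore $P_W^*$-null.

The second is that the treatment levels of interest have source probability at least $\delta$ given $w$. Their discussion applies this to pairs $(t,e)$, which gives $\pi_A(a\mid w)\ge\delta$. If it is instead read for $T$ and $E$ separately, then in $\mathcal D_1$ we still have $\pi_A(a\mid w)\ge\delta^2$, because $T$ and $E$ are computed from $W$ and two independent noises. In either case Assumption 1 holds.
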